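\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mypara}[1]{{\smallskip \noindent \bf #1}\hspace{0.1in}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\snr}{\mathsf{SNR}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\hbf}{\mathbf{h}}
\newcommand{\sbf}{\mathbf{s}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\Hbf}{\mathbf{H}}
\newcommand{\Ibf}{\mathbf{I}}
\newcommand{\Nbf}{\mathbf{N}}
\newcommand{\Ybf}{\mathbf{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

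\begin{document}

\title{Massive MIMO Is Necessary for\\ Blind Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random orthogonalization aggregates the updates of $K$ federated learning (FL) clients without transmitter channel knowledge, provided that the number of receive antennas $M$ is at least of order $K$. We prove that, at the same bandwidth, every scheme needs this many antennas up to logarithmic factors. The converse allows arbitrary nonlinear codes, a channel that stays constant during the whole upload, and perfect channel knowledge at the receiver. It does not weaken as the model dimension grows. With one slot per parameter, the receiver can explain at most a fraction $\tilde O(\sqrt{M/K})$ of the variance of a sum of independent Gaussian updates. Consequently, FL with stateless clients has speedup $\tilde O(\sqrt{KM})$, linear speedup requires $M=\tilde\Omega(K)$, and the worst-case averaging error has a floor of $\tilde\Omega(1/M^2)$. The proof combines an extrapolation over genie-aided receivers with a nonlinear form of favorable propagation.
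\end{abstract}

\section{Introduction}

The appeal of federated learning (FL) \cite{mcmahan} rests partly on \emph{linear speedup}: averaging over $K$ clients divides the gradient variance by $K$. Over-the-air computation \cite{nazer,zhu} delivers this average in a number of slots that does not grow with $K$, but it uses channel state information at the transmitters (CSIT) to align their signals.

A large antenna array can replace CSIT \cite{goldenbaum,amiri}. In the \emph{random orthogonalization} method of Wei, Shen, Yang and Poor \cite{wei}, a base station (BS) with $M$ antennas projects the received signal onto the sum of the channel vectors. After $t$ rounds, their convergence bound is of order $(1/K+1/M)/t$. They conclude that clients in excess of $M$ bring no benefit, and their later design for small arrays gives the clients partial CSIT \cite{weij}.

That conclusion concerns one linear scheme. To decide whether it is a law of the channel, one must account for lattice codes, energy detection and everything else. The block fading model of \cite{wei} makes this difficult. However long the update is, the clients lack only $KM$ numbers, and the BS can learn these at negligible cost. There is then no fresh fading to average over, and the interference can have whatever structure the code gives it.

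This paper shows that the antenna requirement holds for all codes. Let the number of slots be proportional to the model dimension $d$, and let $K\ge M$. We prove the following.
\begin{itemize}
\item The normalized error in the sum of independent Gaussian updates is at least $1-\tilde O(\sqrt{M/K})$ (Theorem~\ref{thm:nmse}). Once $K$ exceeds $M$ by a polylogarithmic factor, no receiver does appreciably better than ignoring its input.
\item In that regime, the worst-case error in the average is $\tilde\Omega(1/\min\{\sqrt{KM},M^2\})$ (Theorem~\ref{thm:floor}).
\item With stateless clients, the optimization error is $\tilde\Omega(1/(t\sqrt{KM}))$ (Theorem~\ref{thm:fl}). Together with \cite{wei}, this determines the number of antennas needed for linear speedup to be $\tilde\Theta(K)$.
\end{itemize}
Tildes hide logarithms of $K$ and of the signal-to-noise ratio, but no dependence on $d$. The threshold is tight up to these factors. Far beyond it we leave a gap: the best speedup lies between $\Omega(M)$ and $\tilde O(\sqrt{KM})$.

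Work on blind aggregation has mostly analyzed particular designs, and gives sufficient numbers of antennas \cite{amiri,wei,survey,qiao,dahl}. Converses for arbitrary codes are known for estimation and optimization over the non-fading Gaussian multiple-access channel \cite{lee,jha}. In our model, the method of \cite{lee,barnes} bounds the explained variance by $2K$ times the sum capacity. That bound remains valid with CSIT, so it cannot detect the loss studied here. Limits on exact computation include \cite{niesen}, for lattice compute-and-forward, and \cite{zlg}, for codes that must serve two different receivers. We know of no published converse that forces $M$ to grow with $K$ for arbitrary codes under block fading. We credit the tools we borrow where they are used.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:mask} proves the central inequality, Section~\ref{sec:analysis} derives the three theorems, and Section~\ref{sec:conc} concludes.

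\section{System Model}\label{sec:model}

\subsection{FL Model}
A BS and $K$ clients minimize a loss $f(\wbf)$ over $\wbf\in\mathbb R^d$. A round has four steps.
\begin{enumerate}
\item \textbf{Downlink communication.} The BS broadcasts, without error, a model and any other function of its past observations.
\item \textbf{Local computation.} Each client evaluates $E\ge1$ fresh stochastic gradients at points of its choice.
\item \textbf{Uplink communication.} Each client transmits an arbitrary randomized function of these gradients and the broadcast.
\item \textbf{Server aggregation.} The BS processes everything it has received in an arbitrary way.
\end{enumerate}
The clients are \emph{stateless}: they carry no private information between rounds. This holds in \cite{wei}, and whenever each round recruits new devices. Only Theorem~\ref{thm:fl} uses it.

\subsection{Communication Model}
Client $k$ maps its update $\xbf_k\in\mathbb R^d$ to a codeword $\sbf_k\in\mathbb C^n$ with $\E\norm{\sbf_k}^2\le n$. Over $n$ slots the BS receives
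\begin{equation}\label{eq:channel}
\Ybf=\sum_{k\in[K]}\hbf_k\sbf_k^T+\Nbf\in\mathbb C^{M\times n}.
\end{equation}
The vectors $\hbf_k\sim\mathcal{CN}(0,\frac1M\Ibf)$ are independent across clients and rounds, and $\Nbf$ has independent $\mathcal{CN}(0,1/\snr)$ entries.

A scheme is \emph{blind} if its encoders do not observe the current channel $\Hbf=[\hbf_1,\dots,\hbf_K]$. The encoders may differ between clients and may use private and common randomness. The BS knows the common randomness and, for free, $\Hbf$. Mutual information is in nats.

Random orthogonalization is the blind scheme with $n=d$, $\sbf_k=\xbf_k$ and $\tilde\xbf^T=\mathrm{Re}[(\sum_k\hbf_k)^H\Ybf]$. Given the updates, each entry of $(\sum_k\hbf_k)^H\Ybf$ is a sum of $M$ independent products $\bar ab$ of jointly circular Gaussians, and such a product has variance $\E|a|^2\E|b|^2$. Hence $\tilde\xbf$ is unbiased for $\sum_k\xbf_k$, and if $\E\norm{\xbf_k}^2\le d$ then
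\begin{equation}\label{eq:ro}
\E\Big\|\tilde\xbf-\sum_k\xbf_k\Big\|^2\le Kd\Big(\frac KM+\frac1\snr\Big).
\end{equation}

\section{Interference as a Mask}\label{sec:mask}

The only property of the fading that we need is isotropy. We therefore study a channel that applies an independent random rotation to each client's signal.

\begin{proposition}\label{prop:core}
Let $(\xbf_k,W_k)$, $k\in[K]$, be independent pairs with $\xbf_k\sim\mathcal N(0,\Ibf_d)$, $W_k\in\mathbb C^{M\times n}$ and $\cE=\sum_k\E\norm{W_k}_F^2<\infty$. Let $\cU=(U_k)_k$ be Haar unitary matrices, independent of each other and of everything else, and let
$\Ybf=\sum_kU_kW_k+\Nbf$.
Put $D=M$ if every $W_k$ vanishes outside its first row, and $D=1$ otherwise. With
\[
r=\lceil\log_2(2K)\rceil,\qquad L=8r^2\lceil(K/D)^{1/4}\rceil,
\]
we have
\begin{equation}\label{eq:core}
\E\Big\|\E\Big[\sum_k\xbf_k\,\Big|\,\Ybf,\cU\Big]\Big\|^2\le40L^2C,
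\end{equation}
where $C=Mn\ln\big(1+L\,\snr\,\cE/(Mn)\big)$.
\end{proposition}

Capacity limits how much the BS learns about individual updates. The difficulty is that $K$ weak estimates can add coherently, as they do with CSIT. We will replace each $\xbf_k$ by a surrogate that has the same conditional mean given $(\Ybf,\cU)$ and has small energy, in such a way that different surrogates are nearly orthogonal. Writing a score as the projection of a combination of other scores is an idea from \cite{abbn,mb}. Here the combination has signed weights. The construction takes three steps.

\mypara{(1) Masks and looks.}
Assign each client independently to a target set $\cA$ with probability $1/2$, or to one of the groups $\cG_1,\dots,\cG_L$ with probability $1/(2L)$ each. This partition is held fixed except under $\E_{\rm part}$. Split the noise as $\Nbf=\sum_{l}\Nbf_l$, with $L$ independent and identically distributed Gaussian parts. The $l$-th \emph{mask} is
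\[
\Xi_l=\big((U_i)_{i\in\cG_l},\,R_l\big),\qquad R_l=\sum_{i\in\cG_l}U_iW_i+\Nbf_l .
\]
The masks are independent, and
\begin{equation}\label{eq:split}
\Ybf=\sum_{l\in[L]}R_l+\sum_{k\in\cA}U_kW_k .
\end{equation}
A unitary matrix acts on a mask by multiplying all its components from the left. This action preserves the law of the mask.

Write $\Xi\oplus W$ for the result of adding $W$ to the last component of $\Xi$. For $k\in\cA$, call $V_l=\Xi_l\oplus W_k$ a \emph{look} at client $k$, and define
\[
\Phi_k(V_1,\dots,V_L)=\E[\xbf_k\mid V_1,\dots,V_L],\quad e_k=\E\norm{\Phi_k}^2 .
\]

\begin{lemma}[\textbf{\em Energy budget}]\label{lem:budget}
$\E_{\rm part}\sum_{k\in\cA}e_k\le2L^2C$.
\end{lemma}
\begin{proof}
A distribution with mean $\mathbf m$ has relative entropy at least $\norm{\mathbf m}^2/2$ with respect to $\mathcal N(0,\Ibf_d)$. As in \cite{barnes}, this gives $e_k\le2I(\xbf_k;V_1,\dots,V_L)$. Given $W_k$, the looks are independent of each other and of $\xbf_k$. Therefore $e_k\le2\sum_lI(W_k;V_l)$.

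For $\cG\subseteq[K]$ and $k\notin\cG$, let
\begin{align*}
g(\cG)&=h\Big(\sum_{i\in\cG}U_iW_i+\Nbf_1\,\Big|\,\cU\Big)-h(\Nbf_1),\\
\Delta_k(\cG)&=g(\cG\cup\{k\})-g(\cG)\\
&=I\Big(W_k;\,U_kW_k+\sum_{i\in\cG}U_iW_i+\Nbf_1\,\Big|\,\cU\Big).
\end{align*}
Rotating by $U_k^H$ shows that $\Delta_k(\cG_l)=I(W_k;V_l)$. By data processing, $\Delta_k$ is nonincreasing in $\cG$; this is the submodularity of the entropy of sums \cite{kv,madiman}. We have $g(\emptyset)=0$. Since $\E U_i=0$, the signal in $g(\cG)$ has energy at most $\cE$, and the Gaussian maximum entropy bound gives $g\le C$.

Let $\cG(p)$ contain each client independently with probability $p$, and put $\bar g(p)=\E g(\cG(p))$. The derivative $\bar g'(p)=\sum_k\E\Delta_k(\cG(p)\setminus\{k\})$ is nonincreasing, so $\bar g'(p)\le\bar g(p)/p\le C/p$. Hence
\[
\E_{\rm part}\sum_{k\in\cA}\sum_l\Delta_k(\cG_l)=\frac L2\,\bar g'\Big(\frac1{2L}\Big)\le L^2C.\qedhere
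\]
\end{proof}

A \emph{pattern} is a vector $\sigma\in\{-1,0,1\}^L$ with $\sum_l\sigma_l=1$. For each target $k$, take fresh independent copies $\Xi'_{k,l}$ of the masks, and set
\begin{align*}
V_l^\sigma&=\begin{cases}(\sigma_lU_k^H\,\Xi_l)\oplus W_k,&\sigma_l\ne0,\\ \Xi'_{k,l}\oplus W_k,&\sigma_l=0,\end{cases}\\
Z_{k,\sigma}&=\Phi_k(V_1^\sigma,\dots,V_L^\sigma).
\end{align*}
Each pattern describes a genie-aided receiver that knows more than the BS.

\begin{lemma}[\textbf{\em Surrogates}]\label{lem:surrogate}
For every pattern $\sigma$ and every $k\in\cA$, we have $\E\norm{Z_{k,\sigma}}^2=e_k$ and
$\E[Z_{k,\sigma}\mid\Ybf,\cU]=\E[\xbf_k\mid\Ybf,\cU]$.
\end{lemma}
\begin{proof}
Let $\Omega$ consist of $U_k$, the masks $\Xi_l$ with $\sigma_l=0$, and the pairs $(U_i,W_i)$ of the other targets. The mask laws are rotation invariant. So, conditionally on $\Omega$, the tuple $(\xbf_k,V_1^\sigma,\dots,V_L^\sigma)$ has the law of $(\xbf_k,V_1,\dots,V_L)$. This proves the first claim and shows that
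\[
Z_{k,\sigma}=\E[\xbf_k\mid V_1^\sigma,\dots,V_L^\sigma,\Omega].
\]
For $\sigma_l\neq0$, applying $\sigma_lU_k$ to $V_l^\sigma$ yields $\Xi_l\oplus\sigma_lU_kW_k$. The last components of these objects sum to
$\sum_{l:\sigma_l\ne0}R_l+U_kW_k$, because $\sum_l\sigma_l=1$. By \eqref{eq:split}, $(\Ybf,\cU)$ is a function of $(V_1^\sigma,\dots,V_L^\sigma,\Omega)$. The tower property gives the second claim.
\end{proof}

\mypara{(2) Extrapolation to the empty pattern.}
Surrogates of different clients are correlated only through the true masks that they use. The zero vector would use none, but it is not a pattern. We imitate it by Richardson extrapolation in the size of the support. Put $j=4r^2$, so that $j/L\le1/2$.

\begin{lemma}[\textbf{\em Weights}]\label{lem:weights}
There are real weights $c(\sigma)$ on the patterns such that:
\begin{enumerate}
\item[(a)] $\sum_\sigma c(\sigma)=1$ and $\sum_\sigma|c(\sigma)|\le2$;
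\item[(b)] $\big|\sum_{\sigma:\,\supp\sigma\supseteq I}c(\sigma)\big|\le2^{-r}$ if $\emptyset\ne I\subseteq[L]$;
\item[(c)] $\sum_{\sigma:\,\supp\sigma\supseteq I}|c(\sigma)|\le2(j/L)^2$ if $|I|\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We start with an argument of Ehlich and Zeller \cite{ez}. Let $q$ be a real polynomial of degree at most $r$, and let $B=\max_{[0,j]}|q|$. Markov's polynomial inequality gives $|q'|\le2r^2B/j=B/2$ on $[0,j]$. Every point of $[0,j]$ lies within distance $1$ of $\mathcal O=\{1,3,\dots,j-1\}$. Hence
\[
|q(0)|\le B\le2\max_{m\in\mathcal O}|q(m)|.
\]
By the Hahn--Banach theorem there are reals $b_m$ with $\sum_{m\in\mathcal O}|b_m|\le2$ and $\sum_mb_mq(m)=q(0)$ for all such $q$.

Patterns exist for every support size $m\in\mathcal O$. Divide the weight $b_m$ equally among those of support size $m$. Taking $q=1$ gives (a). The fraction of these patterns whose support contains a given set of size $u\ge1$ is
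\[
q_u(m)=\prod_{i=0}^{u-1}\frac{m-i}{L-i}\in\big[0,(j/L)^u\big].
\]
This gives (c). The sum in (b) is $\sum_mb_mq_u(m)$ with $u=|I|$. It equals $q_u(0)=0$ for $u\le r$, and its modulus is at most $2\cdot2^{-(r+1)}$ for $u>r$.
\end{proof}

Our surrogate for $\xbf_k$ is $Z_k=\sum_\sigma c(\sigma)Z_{k,\sigma}$. By Lemmas~\ref{lem:surrogate} and~\ref{lem:weights}(a),
\begin{equation}\label{eq:Z}
\E[Z_k\mid\Ybf,\cU]=\E[\xbf_k\mid\Ybf,\cU],\qquad\E\norm{Z_k}^2\le4e_k .
\end{equation}

\mypara{(3) Averaging over the channel direction.}
Extrapolation suppresses the dependence of $Z_k$ on rotation-invariant features of the masks. The remaining dependence is suppressed by the randomness of $U_k$.

We use the following standard fact about complex spherical harmonics \cite{folland,rudin}. Let $M\ge2$, and let $\mathrm U_0\subset\mathrm U(M)$ be the stabilizer of the first basis vector $\ebf_1$. The irreducible representations of $\mathrm U(M)$ that contain a nonzero $\mathrm U_0$-fixed vector are the spaces of harmonics of bidegree $(p,q)$. In each of them the fixed vectors form a line. The dimension of the space is
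\begin{equation}\label{eq:dim}
\frac{p+q+M-1}{M-1}\binom{p+M-2}{p}\binom{q+M-2}{q},
\end{equation}
which is at least $M$ unless $p=q=0$.

\begin{lemma}[\textbf{\em Near orthogonality}]\label{lem:orth}
Let $\bar Z_k=\E[Z_k\mid\Xi_1,\dots,\Xi_L]$. Then $\E\|\bar Z_k\|^2\le e_k/(4K)$.
\end{lemma}
\begin{proof}
We work in the Hilbert space of square-integrable $\mathbb C^d$-valued functions of the masks, and write $\norm{\cdot}_2$ for its norm. Define
\[
\psi(\xi_1,\dots,\xi_L)=\E\,\Phi_k(\xi_1\oplus W_k,\dots,\xi_L\oplus W_k).
\]
This function has mean zero, and $\norm\psi_2^2\le e_k$.

Let $\mathsf E_l$ integrate out the $l$-th argument, and let $\mathsf T_l(U)$ be the unitary operator that replaces this argument by $U^H\xi_l$. Put $\mathsf T(U)=\prod_l\mathsf T_l(U)$ and
\begin{gather*}
\mathsf Q_l=\int\mathsf T_l(U)\,dU,\qquad\Pi=\int\mathsf T(U)\,dU,\\
\mathsf O_\sigma=\prod_{l:\sigma_l=0}\mathsf E_l\prod_{l:\sigma_l\ne0}\mathsf T_l(\sigma_l\Ibf),
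\end{gather*}
where $dU$ is Haar measure. Then $\mathsf Q_l$ and $\Pi$ are orthogonal projections, and $\mathsf O_\sigma$ is a contraction that commutes with $\Pi$. Averaging $Z_{k,\sigma}$ over $W_k$, the fresh copies and $U_k$, in that order, gives
\[
\bar Z_k=\mathsf A\psi,\qquad\mathsf A=\sum_\sigma c(\sigma)\,\mathsf O_\sigma\Pi .
\]

We refine the Efron--Stein decomposition \cite{es}. For disjoint $I,J\subseteq[L]$, let
\[
\psi_{I,J}=\prod_{l\in I}(\mathsf Q_l-\mathsf E_l)\prod_{l\in J}(1-\mathsf Q_l)\prod_{l\notin I\cup J}\mathsf E_l\;\psi .
\]
These projections are mutually orthogonal and sum to the identity. They commute with every $\mathsf E_l$ and $\mathsf T_l(U)$, and hence with $\mathsf A$. It is therefore enough to show that
\begin{equation}\label{eq:component}
\norm{\mathsf A\psi_{I,J}}_2^2\le\norm{\psi_{I,J}}_2^2/(4K)
\end{equation}
for all $I,J$. Observe that $\mathsf O_\sigma\psi_{I,J}=0$ unless $\supp\sigma\supseteq I\cup J$.

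\emph{Case $J=\emptyset$.} We have $\psi_{\emptyset,\emptyset}=0$. For $I\ne\emptyset$, the function $\psi_{I,\emptyset}$ is fixed by every $\mathsf T_l(U)$. So $\mathsf A$ multiplies it by the sum in Lemma~\ref{lem:weights}(b). Now \eqref{eq:component} follows from $4^{-r}\le1/(4K)$.

\emph{Case $J=\{l\}$.} The function is invariant in every other argument, so $\Pi\psi_{I,J}=\mathsf Q_l\psi_{I,J}=0$.

\emph{Case $|J|\ge2$.} Lemma~\ref{lem:weights}(c) and the choice of $L$ give
\[
\norm{\mathsf A\psi_{I,J}}_2^2\le4(j/L)^4\norm{\Pi\psi_{I,J}}_2^2\le\frac{D}{4K}\norm{\Pi\psi_{I,J}}_2^2 .
\]
If $D=1$ we are done. Otherwise $D=M\ge2$, and it remains to prove
\begin{equation}\label{eq:fp}
\norm{\Pi\psi_{I,J}}_2^2\le\norm{\psi_{I,J}}_2^2/M .
\end{equation}

Fix $l\in J$. For $O\in\mathrm U_0$ we have $OW_k=W_k$, so $OV_l=(O\Xi_l)\oplus W_k$. Applying $O$ to the $l$-th look alone thus preserves the joint law of $\xbf_k$ and the looks. It therefore leaves $\Phi_k$ unchanged almost surely, and $\mathsf T_l(O)\psi=\psi$. Consequently $\mathsf P\psi_{I,J}=\psi_{I,J}$ for the orthogonal projection
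\[
\mathsf P=\int_{\mathrm U_0}\mathsf T_l(O)\,dO-\mathsf Q_l .
\]
Since $\Pi\mathsf T(U)=\Pi$ and $\mathsf P$ acts only on the $l$-th argument,
\[
\Pi\mathsf P\Pi=\Pi\bar{\mathsf P}\Pi,\qquad\bar{\mathsf P}=\int\mathsf T_l(U)\,\mathsf P\,\mathsf T_l(U)^*\,dU .
\]
Decompose the representation $\mathsf T_l$ into irreducible ones. On a trivial one, $\mathsf P$ vanishes. On a nontrivial one, $\mathsf P$ projects onto the $\mathrm U_0$-fixed vectors. By Schur's lemma, $\bar{\mathsf P}$ acts there as the rank of $\mathsf P$ divided by the dimension, which is at most $1/M$ by \eqref{eq:dim}. In operator norm, $\norm{\Pi\mathsf P}^2=\norm{\Pi\mathsf P\Pi}\le1/M$. This proves \eqref{eq:fp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Given the masks, the vectors $Z_k$, $k\in\cA$, are independent. By \eqref{eq:Z}, Cauchy--Schwarz and Lemma~\ref{lem:orth},
\begin{align*}
&\E\Big\|\E\Big[\sum_{k\in\cA}\xbf_k\,\Big|\,\Ybf,\cU\Big]\Big\|^2\le\E\Big\|\sum_{k\in\cA}Z_k\Big\|^2\\
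&\qquad\le\sum_{k\in\cA}\E\norm{Z_k}^2+K\sum_{k\in\cA}\E\|\bar Z_k\|^2\le5\sum_{k\in\cA}e_k .
\end{align*}
Finally, $\sum_k\xbf_k=2\,\E_{\rm part}\sum_{k\in\cA}\xbf_k$. Jensen's inequality and Lemma~\ref{lem:budget} bound the left side of \eqref{eq:core} by $4\cdot5\cdot2L^2C$.
\end{proof}

\begin{remark}
Favorable propagation says that two random directions have mean squared correlation $1/M$. Inequality \eqref{eq:fp} extends this to nonlinear functions of structured interference. The property that makes random orthogonalization work thus also supplies the factor that moves the converse from $K\approx M^2$ to $K\approx M$.
\end{remark}

\section{Performance Analysis}\label{sec:analysis}

We now return to the channel \eqref{eq:channel}. Throughout this section $K\ge M$, and
\begin{equation*}
\beta=2^{20}\,\frac nd\,\ln^4(3K)\ln\big(3K(1+\snr)\big),\quad N=\beta\sqrt{KM}.
\end{equation*}
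The results are scaling laws, and we have not optimized the constant or the logarithms.

\begin{lemma}[\textbf{\em One round}]\label{lem:round}
Let $\Theta$ be a random variable, given which the pairs $(\zbf_k,\sbf_k)$ are independent and $\zbf_k\sim\mathcal N(0,\Ibf_d)$. Suppose that $(\Theta,(\zbf_k,\sbf_k)_k)$ is independent of $(\Hbf,\Nbf)$ and that $\E\norm{\sbf_k}^2\le n$. Then
\begin{equation}\label{eq:round}
\E\Big\|\E\Big[\sum_k\zbf_k\,\Big|\,\Ybf,\Hbf,\Theta\Big]\Big\|^2\le dN .
\end{equation}
Suppose instead that the clients form $G\le K$ clusters, with one Gaussian vector per cluster, and that independence holds only between clusters. Then the sum of the $G$ vectors satisfies \eqref{eq:round} with right side $d\beta M\sqrt G$.
\end{lemma}
\begin{proof}
Generate $\hbf_k$ as $\norm{\hbf_k}U_k\ebf_1$, with $U_k$ Haar and independent of the norm. Conditioning additionally on $\cU$ can only increase the left side. Given $\Theta$ and the norms, apply Proposition~\ref{prop:core} with $W_k=\norm{\hbf_k}\ebf_1\sbf_k^T$ and $D=M$.

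For clusters, generate the channel matrix of cluster $g$ as $U_gA_g$, with $U_g$ Haar and $A_g$ an independent matrix of $\mathcal{CN}(0,1/M)$ entries. Let $W_g$ be $A_g$ times the matrix whose rows are the cluster's codewords. Given $\Theta$ and $(A_g)_g$, apply the proposition with $G$ clients and $D=1$.

In both cases $\cE$ has mean at most $Kn$, and $L\le64K^3$. By concavity,
\[
\E C\le Mn\ln(1+64K^4\snr)\le4Mn\ln\big(3K(1+\snr)\big).
\]
Moreover $r\le2\ln(3K)$. We have $L^2\le256r^4\sqrt{K/M}$ in the first case and $L^2\le256r^4\sqrt G$ in the second. The claims follow because $40\cdot256\cdot16\cdot4\le2^{20}$.
\end{proof}

\subsection{Lower Bounds on the Aggregation Error}

\begin{theorem}[\textbf{\em Antenna threshold}]\label{thm:nmse}
Let the updates be independent $\mathcal N(0,\Ibf_d)$ vectors. For every blind scheme and every estimate $\tilde\xbf$ of their sum,
\[
\frac1{Kd}\,\E\Big\|\tilde\xbf-\sum_k\xbf_k\Big\|^2\ge1-\beta\sqrt{\frac MK}.
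\]
\end{theorem}
\begin{proof}
Take $\zbf_k=\xbf_k$ and let $\Theta$ be the common randomness. The minimum mean squared error is $Kd$ minus the left side of \eqref{eq:round}.
\end{proof}

A normalized error of $1/2$ therefore requires $M\ge K/(4\beta^2)$. By \eqref{eq:ro}, $M=4K$ antennas suffice when $n=d$ and $\snr\ge4$.

Updates in FL are usually correlated. Consider a scheme that meets the power constraint for every joint law with $\E\norm{\xbf_k}^2\le d$, and whose estimate of the average is $\hat\xbf$. Its worst-case error over these laws is
\[
\mathcal D=\sup\frac1d\,\E\Big\|\hat\xbf-\frac1K\sum_k\xbf_k\Big\|^2 .
\]
By \eqref{eq:ro}, random orthogonalization has $\mathcal D\le1/M+1/(K\,\snr)$.

We use the van Trees inequality \cite{gill}. Let $\ubf\in\mathbb R^d$ have an absolutely continuous product density $\varphi$ that vanishes at the boundary of its support, and let the observation have Fisher information matrix $\mathbf F(\ubf)$. Then every estimator satisfies
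\begin{equation}\label{eq:vt}
\E\norm{\hat\ubf-\ubf}^2\ge\frac{d^2}{\E\tr\mathbf F(\ubf)+\int\norm{\nabla\varphi}^2/\varphi}.
\end{equation}
Our observations are randomized functions of Gaussian location samples. The required regularity therefore holds, and their score is the conditional expectation of the Gaussian score.

\begin{theorem}[\textbf{\em Error floor}]\label{thm:floor}
If $K\ge4(N+1)$, every blind scheme has
\[
\mathcal D\ge\frac1{8\big(1+\min\{\beta\sqrt{KM},\,4\beta^2M^2\}\big)} .
\]
\end{theorem}
\begin{proof}
First let $\xbf_k=(\ubf+\zbf_k)/\sqrt2$, with $\ubf,\zbf_1,\dots,\zbf_K$ independent standard Gaussian vectors. Let $\Theta$ consist of $\ubf$ and the common randomness. The score for $\ubf$ is $\E[\sum_k\zbf_k\mid\Ybf,\Hbf,\Theta]$. By \eqref{eq:round} and \eqref{eq:vt},
\[
\E\|\sqrt2\hat\xbf-\ubf\|^2\ge d/(N+1).
\]
The average of the $\zbf_k$ has energy $d/K$. The triangle inequality gives
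\[
\sqrt{2\mathcal D}\ge(N+1)^{-1/2}-K^{-1/2}\ge\tfrac12(N+1)^{-1/2}.
\]
This proves the claim if $N\le4\beta^2M^2$.

Otherwise $G=\lceil4\beta^2M^2\rceil\le K$. Form $G$ clusters of $m=\lfloor K/G\rfloor\ge K/(2G)$ clients. Give all clients in cluster $g$ the same update $\zbf_g$, independently across clusters. Give leftover clients the update zero and attach them to the first cluster. The average is $(m/K)\sum_g\zbf_g$, so the cluster bound of Lemma~\ref{lem:round} yields
\[
\mathcal D\ge\frac{m^2}{K^2}\big(G-\beta M\sqrt G\big)\ge\frac1{8G}.\qedhere
\]
\end{proof}

\subsection{Convergence Analysis}

A lower bound is strongest when it holds for easy problems. We give all clients the loss
\begin{equation}\label{eq:loss}
f(\wbf)=\frac\mu2\norm{\wbf-\wbf^*}^2,\qquad\norm{\wbf^*}\le\nu/\mu,
\end{equation}
and add independent $\mathcal N(0,\frac{\nu^2}d\Ibf_d)$ noise to each gradient. The loss is $\mu$-smooth and $\mu$-strongly convex. The stochastic gradients are unbiased, and their second moment is at most $5\nu^2$ on the ball in \eqref{eq:loss}. These are the assumptions of \cite{wei}.

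\begin{theorem}[\textbf{\em Convergence of any blind scheme}]\label{thm:fl}
Consider any blind FL algorithm with stateless clients, and let $\wbf_t$ be its output after $t$ rounds. For some $\wbf^*$ in \eqref{eq:loss},
\[
\E f(\wbf_t)-f(\wbf^*)\ge\frac{\nu^2}{2\mu\big(tE\min\{K,\beta\sqrt{KM}\}+\pi^2\big)} .
\]
\end{theorem}
\begin{proof}
Let $v=\nu^2/(\mu^2d)$. A stochastic gradient at a known point is equivalent to one sample from $\mathcal N(\wbf^*,v\Ibf_d)$. The $E$ samples of client $k$ in round $i$ have score $\sqrt{E/v}\,\zbf_{k,i}$, where the $\zbf_{k,i}$ are independent standard Gaussian vectors.

Fix $\wbf^*$. Let $\tau_i$ contain the common randomness, the randomness of the BS, and the pairs $(\Ybf,\Hbf)$ of the first $i$ rounds. The clients are stateless, so later rounds are independent of the round-$i$ samples given $\tau_i$. The score of $\tau_t$ is therefore
\[
\sqrt{E/v}\,\sum_{i=1}^t\mathbf m_i,\qquad\mathbf m_i=\E\Big[\sum_k\zbf_{k,i}\,\Big|\,\tau_i\Big].
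\]
The $\mathbf m_i$ are orthogonal, since $\E[\mathbf m_i\mid\tau_{i-1}]=0$. Lemma~\ref{lem:round} with $\Theta=\tau_{i-1}$ gives $\E\norm{\mathbf m_i}^2\le dN$, and Jensen's inequality gives $\E\norm{\mathbf m_i}^2\le dK$. Hence
\[
\tr\mathbf F(\wbf^*)\le tEd\min\{K,N\}/v .
\]
Now draw the coordinates of $\wbf^*$ independently with density $v^{-1/2}\cos^2(\pi w/(2\sqrt v))$ on $[-\sqrt v,\sqrt v]$. This prior is supported in the ball of \eqref{eq:loss} and has $\int\norm{\nabla\varphi}^2/\varphi=\pi^2d/v$. By \eqref{eq:vt},
\[
\E\norm{\wbf_t-\wbf^*}^2\ge\frac{dv}{tE\min\{K,N\}+\pi^2}.
\]
Multiply by $\mu/2$ and choose a $\wbf^*$ whose risk is at least the average.
\end{proof}

Suppose that an algorithm attains linear speedup within a factor $a$, meaning that its error is at most $a\nu^2/(2\mu tEK)$ for all $\wbf^*$ and all large $t$. Theorem~\ref{thm:fl} then forces
\[
M\ge\frac K{a^2\beta^2}.
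\]
For $n=O(d)$, this matches up to logarithms the order $K$ of antennas that suffices in \cite{wei}. Coding, local steps and individual channel estimates at the BS cannot lower the requirement by more than these factors.

\begin{remark}
The downlink in Theorem~\ref{thm:fl} is unlimited and may reveal all past channels. Only the current channel is hidden from the clients. The channel echo of \cite{weij} escapes the bound because it conveys current CSIT. Clients that store samples across rounds are also outside the scope of the theorem.
\end{remark}

\section{Conclusion}\label{sec:conc}

Without CSIT, and with a number of slots proportional to the model dimension, aggregating $K$ updates requires nearly $K$ antennas. This holds for every code, even when the channel is constant and known to the receiver. Random orthogonalization thus uses the smallest possible array up to logarithmic factors, although it needs only the sum channel. Two gaps remain. For $K\gg M$, the optimal speedup lies between $\Omega(M)$ and $\tilde O(\sqrt{KM})$. For $n\gg d$, our bound permits $\tilde O(Mn^2/d^2)$ clients, whereas time sharing serves order $Mn/d$.

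\end{document}
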